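\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\rm I}}

\begin{document}

\title{Exact solution of a uniformly contractive piecewise linear system in randomized matrix multiplication time, with application to well-conditioned convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper concerns the cost of solving the piecewise linear system $x^++Tx=b$ exactly. Given $\gamma>0$ such that $\|T^{-1}\|\le 1-\gamma$, a randomized method finds the exact solution, for every $b$, with an expected number
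$O(n^\omega+\gamma^{-4}n^2\log^9(n/\gamma))$
of operations in exact unit-cost arithmetic. Here $\omega>2$ is any admissible exponent for matrix multiplication. Thus, for fixed $\gamma$, the bound has the same order as the best known bound for one linear system, although the semi-smooth Newton method may need $n+1$ linear systems. No sign pattern, symmetry or nondegeneracy is assumed. As an application, a positively constrained convex quadratic program whose Hessian has its spectrum in a given interval $[\alpha,\kappa\alpha]$, $\alpha>0$, is solved exactly with $O(n^\omega+\kappa^2n^2\log^9(n\kappa))$ expected operations. This includes the projection onto a simplicial cone.
\end{abstract}

\section{Introduction}
The subject of this paper is the piecewise linear system
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
in which $T\in\R^{n\times n}$ is nonsingular, $b\in\R^n$, and $x^+$ has components $\max\{x_i,0\}$. Brugnano and Casulli \cite{BC} proposed to solve it by the semi-smooth Newton iteration
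\begin{equation}\label{eq:newton}
[P(x^k)+T]x^{k+1}=b,\qquad P(x):=\diag(\sgn(x^+)).
\end{equation}
Barrios, Bello Cruz, Ferreira and N\'emeth \cite{BBFN} showed that \eqref{eq:pwls} has exactly one solution if
\begin{equation}\label{eq:hyp}
\|T^{-1}\|\le 1-\gamma\qquad\mbox{for some }\gamma>0,
\end{equation}
and that \eqref{eq:newton} converges linearly from every point if $\|T^{-1}\|<1/2$. Related results appear in \cite{ABH,Mangasarian,RadonsRump}. The application in \cite{BBFN} is the problem
\begin{equation}\label{eq:qp}
\mbox{Minimize }\ \frac12x^\top Qx+x^\top\tilde b\qquad\mbox{subject to }\ x\in\R^n_+,
\end{equation}
with $Q$ symmetric and positive definite, which amounts to projecting a point onto a simplicial cone. On the well-conditioned random instances of \cite{BBFN}, about three linear systems sufficed in every dimension tested. This raises a basic question: under \eqref{eq:hyp}, is the exact solution of \eqref{eq:pwls} any more expensive than that of a linear system?

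The iteration \eqref{eq:newton} does not answer the question, because it can take $n+1$ steps however small $\|T^{-1}\|$ is (Example~\ref{ex:slow}). The known direct methods have cubic cost on dense matrices and need other hypotheses. Among them are the pivoting methods of \cite{Chandra,PC}, for complementarity problems with a sign pattern or diagonal dominance, and the signed Gaussian elimination of Radons \cite{Radons,RadonsRump}, which solves $x-S|x|=d$ when, for instance, $\|S\|_\infty<1/2$. Operation counts that do not depend on the right-hand side also come from the variable fixing technique of Tardos \cite{Tardos}, which was carried over to quadratic programs in \cite{GS,CLM}. For \eqref{eq:pwls} this technique would find the sign of one large component by Picard's iteration \cite{BFN}, eliminate that component, and repeat. For fixed $\gamma$ this takes $O(n^3\log n)$ operations. Matrix multiplication time has been reached for linear programming \cite{CLS,Truly}, but those bounds depend on the required accuracy. In \eqref{eq:pwls}, no accuracy fixed in advance reveals all the signs of the solution. We know of no published subcubic bound that holds for all $b$ under \eqref{eq:hyp}, even when $\|T^{-1}\|<1/2$.

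Our aim is to prove that, given $\gamma$ as in \eqref{eq:hyp}, the exact solution can be found with an expected number
\begin{equation}\label{eq:bound}
O\big(n^\omega+\gamma^{-4}n^2\log^9(n/\gamma)\big)
\end{equation}
of arithmetic operations and comparisons, where $\omega>2$ is any admissible exponent for matrix multiplication. The expectation refers only to the coin tosses of the method, and the output is always correct. The first term does not involve $\gamma$, so \eqref{eq:bound} is $O(n^\omega)$ whenever $\gamma\ge n^{-a}$ for a fixed $a<(\omega-2)/4$. For \eqref{eq:qp}, the factor $\gamma^{-4}$ becomes the square of a given bound on the condition number of $Q$.

The difficulty is that the signs of the solution may become visible only one at a time, in an unknown order, and each of them only after the previous variables have been eliminated exactly. This seems to forbid elimination by large blocks. We show that, for fixed $\gamma$, the next $k$ signs can be sought in about $k$ random combinations of the equations, up to logarithmic factors. We keep such compressed systems for $k=n,n/2,\ldots,1$, and rebuild the $k$-th one only after $k$ eliminations. A search in a small system may be inconclusive, but then a larger system yields proportionally more signs. Compression destroys the contraction property. What survives is the convexity, along sparse directions, of a suitable merit function. For this a constant distortion is enough, and that is why $\gamma$ is absent from the first term of \eqref{eq:bound}.

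Several ingredients are borrowed. Variable fixing is due to \cite{Tardos}, and recursive block elimination to \cite{Strassen,BH}. Random compression of least squares problems and of redundant dictionaries is studied in \cite{Sarlos,RSV}, and the behavior of restricted isometries under orthogonal projection in \cite{DW}. Pivots of matrix factorizations are selected from a random sketch in \cite{DG,FXG}. Minimizing the complementarity gap is classical \cite{CPS}, and our inner iteration is a block version of greedy sparse descent, in the spirit of \cite{SSZ}. The contribution here is the hierarchy of compressed systems and the proof that it certifies signs fast enough to give \eqref{eq:bound}.

Section~\ref{sec:prelim} fixes the notation and the model of computation. The method and the main theorem are in Section~\ref{sec:method}. Section~\ref{sec:qp} treats \eqref{eq:qp} and two related problems. Section~\ref{sec:cost} comments on the operation count, and Section~\ref{sec:concl} lists some open questions.

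\subsection{Notations and preliminaries}\label{sec:prelim}
Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\I$ for the identity and $e$ for the vector of ones. Absolute values and inequalities are componentwise, and $x^-:=(-x)^+$. For an index set $B$, the subvector $v_B$ and the submatrix $V_B$ consist of the components of $v$ and the \emph{columns} of $V$ indexed by $B$.

An \emph{operation} is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the toss of a fair coin. We fix $\omega\in(2,3]$ such that two $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations. The value $\omega=2.372$ is admissible \cite{ADVXXZ}. Constants in $O(\cdot)$ depend only on $\omega$. Block recursion inverts a symmetric positive definite matrix with $O(n^\omega)$ operations \cite{Strassen}, and hence any nonsingular matrix $A$, through $A^{-1}=(A^\top A)^{-1}A^\top$.

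We need one probabilistic fact. It follows from Theorem~4.6.1 of \cite{Vershynin}, applied to the product of $X$ and a matrix whose columns are an orthonormal basis of $\mathcal L$.

\begin{lemma}\label{lem:embed}
There is an absolute constant $c_0$ with the following property. Let $\mathcal L\subset\R^s$ be a subspace of dimension at most $r\ge1$, let $\delta,\eta\in(0,1)$, and let $m\ge c_0\delta^{-2}(r+\ln(1/\eta))$. If $X\in\R^{m\times s}$ has independent entries, uniform on $\{-1,1\}$, then with probability at least $1-\eta$,
\[
(1-\delta/2)\|w\|\le m^{-1/2}\|Xw\|\le(1+\delta/2)\|w\|\qquad\mbox{for all }w\in\mathcal L.
\]
\end{lemma}

\section{A compressed elimination method for a piecewise linear system}\label{sec:method}
This section describes the method and proves the bound \eqref{eq:bound}. We first show that \eqref{eq:hyp} gives no dimension-free bound on the number of Newton steps.

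\begin{example}\label{ex:slow}
Let $0<\lambda<1$, let $Zx:=(x_n,x_1,\ldots,x_{n-1})$ and let $T:=-\lambda^{-1}Z^{-1}$, so that $\|T^{-1}\|=\lambda$. Choose $b$ so that the solution is $x_i^*=(\lambda/2)^i$. Then \eqref{eq:newton} reads $x^{k+1}=\lambda ZP(x^k)x^{k+1}+g$, with $g_1=x_1^*-\lambda x_n^*$ and $g_i=-x_i^*$ for $i\ge2$. If $k<n$ and the positive components of $x^k$ are exactly the first $k$, then
\[
x_i^{k+1}=x_i^*-\lambda^ix_n^*>0\quad(i\le k+1),\qquad x_i^{k+1}=-x_i^*<0\quad(i>k+1).
\]
Starting from $x^0=0$, the first iterate equal to $x^*$ is therefore $x^{n+1}$.
\end{example}

Under \eqref{eq:hyp} we have $\|(\I+2T)v\|\ge 2\|Tv\|-\|v\|\ge\|v\|/(1-\gamma)$. Since $x^+=(x+|x|)/2$, the system \eqref{eq:pwls} is equivalent to
\begin{equation}\label{eq:ave}
x-S|x|=d,\qquad\mbox{where }\ \|S\|\le1-\gamma,
\end{equation}
with $S=-(\I+2T)^{-1}$ and $d=2(\I+2T)^{-1}b$. From here on we consider \eqref{eq:ave} with arbitrary $S$ and $d$ and with $0<\gamma\le1$. It has a unique solution $x^*$, by the contraction mapping principle.

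\subsection{Correct sets and compressed systems}
For $v=(y,z)\in\R^n\times\R^n$ define
\[
Cv:=(y-z)-S(y+z),\qquad \pi(v):=\langle y,z\rangle .
\]
Then $C\in\R^{n\times2n}$ and $\|C\|\le2$. The vector $p^*:=((x^*)^+,(x^*)^-)$ satisfies $p^*\ge0$, $Cp^*=d$ and $\pi(p^*)=0$.

Let $\mathcal I:=\{1,\ldots,2n\}$. The \emph{partner} of $i\in\mathcal I$ is the index $i'\in\mathcal I$ with $|i-i'|=n$, and $K':=\{i':i\in K\}$. A set $K\subset\mathcal I$ is \emph{correct} if $K\cap K'=\emptyset$ and $p^*_{K'}=0$. Such a set records valid signs for $|K|$ components of $x^*$. Its set of \emph{undecided} indices is $U:=\mathcal I\setminus(K\cup K')$. For $E\subset\mathcal I$, let $\Pi_E$ be the orthogonal projector onto the orthogonal complement of the range of $C_E$.

\begin{lemma}\label{lem:coercive}
Let $K$ be correct and $E\subset K$.
\begin{itemize}
\item[(a)] If $v_{K'}=0$, then $\|\Pi_ECv\|^2+2\gamma\pi(v)\ge\frac{\gamma^2}{2}\|v_{\mathcal I\setminus E}\|^2$.
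\item[(b)] If $p_{K'}=0$ and $p_U\ge0$, then $\|\Pi_E(Cp-d)\|^2+2\gamma\pi(p)\ge\frac{\gamma^2}{2}\|(p-p^*)_{\mathcal I\setminus E}\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For any $v=(y,z)$ put $r:=\|y-z\|$ and $s:=\|y+z\|$. Then $r\le(1-\gamma)s+\|Cv\|$, and the convexity of the square gives $r^2\le(1-\gamma)s^2+\|Cv\|^2/\gamma$. Hence
\[
(1+\gamma/2)r^2\le(1-\gamma/2)s^2+(2/\gamma)\|Cv\|^2.
\]
Since $s^2-r^2=4\pi(v)$ and $s^2+r^2=2\|v\|^2$, this means that
\begin{equation}\label{eq:coercive}
\|Cv\|^2+2\gamma\pi(v)\ge\tfrac{\gamma^2}{2}\|v\|^2,\qquad v\in\R^{2n}.
\end{equation}
Now let $v_{K'}=0$. Some $\tilde v$ agrees with $v$ outside $E$ and satisfies $C\tilde v=\Pi_ECv$. As $v$ vanishes on $E'$, we have $\pi(\tilde v)=\pi(v)$. Applying \eqref{eq:coercive} to $\tilde v$ proves (a).

For (b), note that $\pi(p-p^*)=\pi(p)-\sum_{i\in\mathcal I}p_ip^*_{i'}$. The terms with $i\in K\cup K'$ vanish and the others are nonnegative. So $\pi(p-p^*)\le\pi(p)$, and (a) with $v=p-p^*$ gives the claim.
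\end{proof}

Let $\widehat C:=[\,C,\,-d\,]$, so that $\widehat C(p,1)=Cp-d$. A vector $u=(v,\sigma)\in\R^{2n}\times\R$ is \emph{$k$-sparse} if $v$ has at most $k$ nonzero components. A matrix $V$ with $2n+1$ columns is an \emph{$(E,k,\theta)$-compression} if
\begin{equation}\label{eq:compression}
\|\Pi_E\widehat Cu\|\le\|Vu\|\le\theta\,\|\Pi_E\widehat Cu\|\qquad\mbox{for all $k$-sparse }u.
\end{equation}
Because $-d$ is a column of $\widehat C$, a compression measures the residual of every sparse candidate, whether or not $p^*$ is sparse. The next lemma shows that variables can be eliminated inside a compression, without access to $\widehat C$.

\begin{lemma}\label{lem:eliminate}
Let $V$ be an $(E,k,\theta)$-compression. Let $B$ be disjoint from $E$, with $|B|\le k$ and $E\cup B$ correct. Then $V_B$ has full column rank. Put
\begin{equation}\label{eq:LR}
L:=(V_B^\top V_B)^{-1}V_B^\top V,\qquad R:=\I-\I_BL,
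\end{equation}
with $R:=\I$ if $B=\emptyset$. Then $VR=V-V_BL$ is an $(E\cup B,k-|B|,\theta)$-compression.
\end{lemma}
\begin{proof}
If $v$ is supported on $B$, then $\pi(v)=0$. By \eqref{eq:compression} and Lemma~\ref{lem:coercive}(a), we get $\|V(v,0)\|^2\ge\gamma^2\|v\|^2/2$, which proves the statement on the rank. Next, for every $u$,
\[
\|VRu\|=\min_w\|V(u-\I_Bw)\|,\qquad \|\Pi_{E\cup B}\widehat Cu\|=\min_w\|\Pi_E\widehat C(u-\I_Bw)\|.
\]
If $u$ is $(k-|B|)$-sparse, all the vectors $u-\I_Bw$ are $k$-sparse. Apply \eqref{eq:compression} to them and minimize over $w$.
\end{proof}

\subsection{Sparse descent in a compressed system}
Let $K$ be correct, let $E\subset K$, and let $V$ be an $(E,k,2)$-compression. Define
\begin{equation}\label{eq:merit}
f(p):=\|V(p,1)\|^2+2\gamma\pi(p),\qquad \mathcal P:=\{p\in\R^{2n}:\ p_{E\cup K'}=0,\ p_U\ge0\}.
\end{equation}
The \emph{sparse descent} with an integer width $h\ge1$ starts at a point $p^0$ supported on $K\setminus E$. Given $p^\ell$, let $Z_\ell:=\{i\in U:p^\ell_i=0\}$, and let $\mathcal P_\ell$ be the set of points of $\mathcal P$ with at most $h$ nonzero components in $Z_\ell$. The next iterate is
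\begin{equation}\label{eq:descent}
p^{\ell+1}\in\operatorname*{argmin}_{p\in\mathcal P_\ell}\ \big\{\langle\nabla f(p^\ell),p-p^\ell\rangle+17\|p-p^\ell\|^2\big\}.
\end{equation}
To compute it, form $p^\ell-\nabla f(p^\ell)/34$, set to zero its components in $E\cup K'$ and its negative components in $U$, and keep only $h$ largest of the components in $Z_\ell$. If $V$ has $m$ rows, a step costs $O(mn+n\log n)$ operations.

Let $a_1\ge a_2\ge\cdots$ be the components of $p^*_U$ in decreasing order, followed by zeros. At most $n$ of them are nonzero.

\begin{proposition}\label{pr:descent}
Let $N\ge1$ satisfy $\min\{2n,\,|K\setminus E|+Nh\}\le k$. Then
\begin{equation}\label{eq:estimate}
\tfrac{\gamma^2}{2}\|(p^N-p^*)_U\|^2\le f(p^N)\le16\,n\,a_{h+1}^2+\exp(-\gamma^2N/34)\,\|V(p^0,1)\|^2.
\end{equation}
\end{proposition}
\begin{proof}
The point $p^\ell$ has at most $\ell h$ nonzero components in $U$. Hence $(p^N,1)$ is $k$-sparse, and the first inequality follows from \eqref{eq:compression} and Lemma~\ref{lem:coercive}(b).

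Write $f(p+v)=f(p)+\langle\nabla f(p),v\rangle+f_2(v)$, where $f_2(v):=\|V(v,0)\|^2+2\gamma\pi(v)$. Suppose that $(v,0)$ is $k$-sparse and $v_{E\cup K'}=0$. Then \eqref{eq:compression}, Lemma~\ref{lem:coercive}(a) and $\|C\|\le2$ give
\begin{equation}\label{eq:curvature}
\tfrac{\gamma^2}{2}\|v\|^2\le f_2(v)\le17\|v\|^2.
\end{equation}
Let $\bar p$ agree with $p^*$ on $K\setminus E$ and on $h$ largest components of $p^*_U$ (all of them if $|U|\le h$), and vanish elsewhere. Then $\bar p\in\mathcal P$, $\pi(\bar p)=0$ and $(\bar p,1)$ is $k$-sparse. As $\Pi_EC_E=0$,
\[
0\le f(\bar p)\le4\|\Pi_EC(\bar p-p^*)\|^2\le16\sum_{i>h}a_i^2\le16\,n\,a_{h+1}^2.
\]
Let $\ell<N$ and $v:=\bar p-p^\ell$. Each of $v$ and $p^{\ell+1}-p^\ell$ has at most $|K\setminus E|+(\ell+1)h$ nonzero components, so \eqref{eq:curvature} applies to both. With $\eta:=\gamma^2/34$, the point $p^\ell+\eta v$ lies in $\mathcal P_\ell$. Comparing it with $p^{\ell+1}$ in \eqref{eq:descent}, we obtain
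\begin{align*}
f(p^{\ell+1})&\le f(p^\ell)+\eta\langle\nabla f(p^\ell),v\rangle+17\eta^2\|v\|^2\\
&=f(p^\ell)+\eta\Big(\langle\nabla f(p^\ell),v\rangle+\tfrac{\gamma^2}{2}\|v\|^2\Big)\le f(p^\ell)+\eta\big(f(\bar p)-f(p^\ell)\big).
\end{align*}
Therefore $f(p^N)\le f(\bar p)+(1-\eta)^Nf(p^0)$. Finally $\pi(p^0)=0$, so $f(p^0)=\|V(p^0,1)\|^2$.
\end{proof}

\subsection{The method and its analysis}
We may assume that $n=2^J$, by adding equations $x_i=0$. We may also assume that $1/\gamma$ is a power of two, by decreasing $\gamma$ by a factor less than two. Put $n_j:=n/2^j$ for $0\le j\le J$, and $m_0:=n$. For $j\ge1$ let $\delta_j:=1/(5j^2)$, and let $m_j$ be the least power of four that is at least $c_1j^5n_j$, where $c_1:=\lceil225c_0\rceil$. Let $\Lambda:=128n/\gamma^2$, and let $N$ be the least power of two that is at least $34\gamma^{-2}(1+(J+1)\log_2\Lambda)$. Then
\begin{equation}\label{eq:N}
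N=O\big(\gamma^{-2}\log^2(n/\gamma)\big),\qquad \xi:=\exp(-\gamma^2N/34)<\frac{1}{2\Lambda^{J+1}}.
\end{equation}
Finally, put $j_0:=\max\{0,J-\log_2N\}$ and $h_j:=2^{j_0-j}$ for $0\le j\le j_0$. Thus
\begin{equation}\label{eq:h}
h_{j_0}=1,\qquad h_0\ge n_0/N,\qquad h_j=n_j/N\quad(1\le j\le j_0).
\end{equation}

The method keeps an ordered list $K\subset\mathcal I$. While $t:=|K|<n$, let $E_j$ consist of the first $n_j\lfloor t/n_j\rfloor$ entries of $K$. Then
\[
\emptyset=E_0\subset E_1\subset\cdots\subset E_J=K,\qquad |K\setminus E_j|<n_j,\qquad |E_j\setminus E_{j-1}|\in\{0,n_j\}.
\]
It also keeps matrices $V_j$ with $m_j$ rows, where $V_0:=\widehat C$. To \emph{build level} $j\ge1$ means the following. Apply \eqref{eq:LR} with $V=V_{j-1}$ and $B=E_j\setminus E_{j-1}$, and store the matrix $L$, which represents $R_{j-1}:=R$. Then draw a new $m_j\times m_{j-1}$ matrix $X$ of independent random signs, and set
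\begin{equation}\label{eq:build}
V_j:=G_jV_{j-1}R_{j-1},\qquad G_j:=(1+\delta_j)\,m_j^{-1/2}X.
\end{equation}
The number $m_j^{-1/2}$ is rational. Starting points for the descent come from the back substitution
\begin{equation}\label{eq:back}
q^J:=0,\qquad (q^{j-1},1):=R_{j-1}(q^j,1),\qquad j=J,\ldots,1.
\end{equation}
The vector $q^j$ is supported on $K\setminus E_j$. The recursion \eqref{eq:back} is carried only as far as it is needed.

\medskip
\noindent A \emph{run} of the method consists of the following steps.
\begin{description}
\item[Step 0.] Set $K:=\emptyset$ and build the levels $1,\ldots,J$.
\item[Step 1.] If $|K|=n$, solve $C_Kp_K=d$, set $p_{K'}:=0$ and go to Step 4. Otherwise, if $V_J(0,1)=0$, set $p:=q^0$ and go to Step 4.
\item[Step 2.] For $j=j_0,j_0-1,\ldots,0$, take $N$ steps of sparse descent with $V=V_j$, $E=E_j$ and $p^0=q^j$. Use the width $h=h_j$ if $j\ge1$, and $h=2n$ if $j=0$. Form
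\[
D:=\{i\in U:\ \gamma^2(p_i^N)^2>2f(p^N)\},
\]
and go to Step 3 as soon as $|D|\ge h_j/2$. If this never happens, the run fails.
\item[Step 3.] If $D\cap D'\ne\emptyset$, the run fails. Otherwise append the elements of $D$ to $K$ one at a time. After each of them, if $|K|<n$, build in increasing order the levels $j\ge1$ for which $n_j$ divides $|K|$. Return to Step 1.
\item[Step 4.] Write $p=(y,z)$. If $x:=y-z$ satisfies $x-S|x|=d$, return $x$. Otherwise the run fails.
\end{description}
A run also fails if it meets a division by zero. The set $E_j$ changes only when $n_j$ divides $|K|$, and then all the levels $j,\ldots,J$ are rebuilt. So \eqref{eq:build} holds for the current matrices and sets whenever Step 1 is entered.

Call a build of level $j$ \emph{good} if, with $W:=V_{j-1}R_{j-1}$,
\begin{equation}\label{eq:good}
\|Wu\|\le\|G_jWu\|\le\exp(2\delta_j)\|Wu\|\qquad\mbox{for all $2n_j$-sparse }u.
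\end{equation}
This property covers all supports at once. It is therefore harmless that later choices of the method depend on $G_j$.

\begin{proposition}\label{pr:prob}
With probability at least $2/3$, all the builds completed in a run are good.
\end{proposition}
\begin{proof}
Condition on everything that precedes the drawing of $X$ in a build of level $j$. This fixes $W$. The vectors $Wu$ in \eqref{eq:good} lie in a union of $\binom{2n}{2n_j}\le\exp(2n_j(1+j\ln2))$ subspaces, each of dimension at most $2n_j+1$. Apply Lemma~\ref{lem:embed} to each of them, with $\delta=\delta_j$ and $\eta=8^{-j}\exp(-2n_j(1+j\ln2))$. This is allowed because
\[
c_0\delta_j^{-2}\big(2n_j+1+\ln(1/\eta)\big)\le 25c_0j^4\cdot9jn_j\le m_j .
\]
We have $(1+\delta_j)(1-\delta_j/2)\ge1$ and $(1+\delta_j)(1+\delta_j/2)\le\exp(2\delta_j)$. Hence the build is good with conditional probability at least $1-8^{-j}$. Level $j$ is built at most $2^j$ times, and $\sum_{j\ge1}2^j8^{-j}=1/3$.
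\end{proof}

\begin{proposition}\label{pr:correct}
If all the builds completed in a run are good, then the run returns $x^*$.
\end{proposition}
\begin{proof}
We show by induction that $K$ remains correct and that no failure occurs. The empty set is correct.

\emph{The compressions.} The matrix $V_0$ is an $(E_0,2n_0,1)$-compression. Note that $2n_{j-1}-|E_j\setminus E_{j-1}|\ge2n_j$. As long as $K$ is correct, Lemma~\ref{lem:eliminate} and \eqref{eq:good} therefore show that every build is well defined, and that $V_j$ is an $(E_j,2n_j,\theta_j)$-compression with
\[
\theta_j=\exp\Big(2\sum_{i=1}^j\delta_i\Big)<\exp(0.66)<2.
\]

\emph{Step 1.} If $|K|=n$, then $C_K$ is nonsingular by Lemma~\ref{lem:coercive}(a) and $p^*$ is supported on $K$, so $p=p^*$. Let $|K|<n$ and $\tau:=\|V_J(0,1)\|$. The vector $(q^j,1)$ is $2n_j$-sparse, so \eqref{eq:back} and \eqref{eq:good} give
\[
\|V_{j-1}(q^{j-1},1)\|=\|V_{j-1}R_{j-1}(q^j,1)\|\le\|V_j(q^j,1)\|.
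\]
Moreover $\tau\le2\|\Pi_Kd\|=2\|\Pi_KC_Up_U^*\|\le4\|p_U^*\|$. Hence
\begin{equation}\label{eq:warm}
\|V_j(q^j,1)\|^2\le\tau^2\le16\,n\,a_1^2,\qquad 0\le j\le J.
\end{equation}
If $\tau=0$, then $Cq^0=d$ and $\pi(q^0)=0$, and Lemma~\ref{lem:coercive}(b) with $E=\emptyset$ yields $q^0=p^*$. If $\tau>0$, then $a_1>0$ and the run enters Step 2.

\emph{The indices found in Step 2 are correct.} Proposition~\ref{pr:descent} applies at every level $j\le j_0$, with $k=2n_j$. Indeed, $k=2n$ if $j=0$, and $|K\setminus E_j|+Nh_j<2n_j$ if $j\ge1$, by \eqref{eq:h}. Put $\varepsilon:=\sqrt{2f(p^N)}/\gamma$. Then $|p_i^N-p_i^*|\le\varepsilon$ for $i\in U$, and $D=\{i\in U:p_i^N>\varepsilon\}$. Consequently
\begin{equation}\label{eq:sandwich}
\{i\in U:\ p_i^*>2\varepsilon\}\subset D\subset\{i\in U:\ p_i^*>0\}.
\end{equation}
Since $p_i^*>0$ forces $p^*_{i'}=0$, the set $K\cup D$ is correct, and so are its subsets.

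\emph{Step 2 does not fail.} Suppose that $|D|<h_j/2$ at every level $j=j_0,\ldots,0$, and put $\beta_j:=a_{\lceil h_j/2\rceil}^2$. By \eqref{eq:sandwich}, at level $j$ we have $\beta_j\le4\varepsilon^2$. Together with \eqref{eq:estimate} and \eqref{eq:warm}, this gives
\[
\beta_j\le8f(p^N)/\gamma^2\le\Lambda\,(a_{h+1}^2+\xi a_1^2).
\]
For $j=0$ we have $h=2n$ and $a_{h+1}=0$. For $j\ge1$ we have $h=h_{j-1}/2$ and $a_{h+1}^2\le\beta_{j-1}$. Thus
\[
\beta_0\le\Lambda\xi a_1^2,\qquad \beta_j\le\Lambda(\beta_{j-1}+\xi a_1^2)\quad(1\le j\le j_0).
\]
As $h_{j_0}=1$, it follows from \eqref{eq:N} that
\[
a_1^2=\beta_{j_0}\le(\Lambda+\cdots+\Lambda^{j_0+1})\,\xi a_1^2\le2\Lambda^{J+1}\xi a_1^2<a_1^2,
\]
a contradiction.

So every passage through Steps 2 and 3 strictly enlarges the correct set $K$, and the run reaches Step 4 with $p=p^*$.
\end{proof}

\begin{proposition}\label{pr:cost}
Every run, successful or not, ends after $O(n^\omega+N^2n^2\log^5n)$ operations.
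\end{proposition}
\begin{proof}
A build of level $j$ needs at most one inversion of order $n_j$ and a bounded number of matrix products. In each product two dimensions are $O(j^5n_j)$ and the third is $O(n)$. Since $j^5n_j=O(n)$, splitting the factors into square blocks gives the cost $O(n(j^5n_j)^{\omega-1})$. All the builds together therefore cost
\[
O\Big(\sum_{j=1}^J2^j\,n\,(j^5n_j)^{\omega-1}\Big)=O\Big(n^\omega\sum_{j\ge1}j^{10}\,2^{-j(\omega-2)}\Big)=O(n^\omega),
\]
because $\omega>2$.

Consider an execution of Steps 1 and 2 that passes to Step 3 at level $j$. It uses only the levels $i\ge j$. With the stored matrices $L$, the required part of \eqref{eq:back} costs $O(nn_j)$. Since $m_i=O(n_i\log^5n)$ and $\sum_{i\ge j}n_i\le2n_j$, the whole execution costs $O(Nnn_j\log^5n)$. By \eqref{eq:h}, we have $n_j\le Nh_j\le2N|D|$. The cost is thus $O(N^2n\log^5n)$ for each index appended to $K$, and at most $n$ indices are appended.

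At most one execution ends in failure, and it costs $O(Nn^2\log^5n)$. The last execution of Step 1 and the test in Step 4 cost $O(n^\omega)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\gamma\in(0,1]$ and $S\in\R^{n\times n}$ with $\|S\|\le1-\gamma$ be given. For every $d\in\R^n$, independent runs of the method, repeated until one succeeds, return the exact solution of $x-S|x|=d$ after an expected number
\[
O\big(n^\omega+\gamma^{-4}n^2\log^9(n/\gamma)\big)
\]
of operations. The same bound holds for \eqref{eq:pwls}, for every $b\in\R^n$, if $\|T^{-1}\|\le1-\gamma$ or, more generally, if $\|(\I+2T)^{-1}\|\le1-\gamma$.
\end{theorem}
\begin{proof}
By Step 4, any vector returned is the solution. By Propositions~\ref{pr:prob} and~\ref{pr:correct}, the expected number of runs is at most $3/2$. Proposition~\ref{pr:cost} and \eqref{eq:N} bound the cost of each run. The reduction of \eqref{eq:pwls} to \eqref{eq:ave} costs $O(n^\omega)$.
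\end{proof}

The Euclidean norm can be replaced by the maximum norm. In particular, the systems with $\|S\|_\infty<1/2$ treated in \cite{Radons} can be solved with $O(n^\omega)$ expected operations.

\begin{corollary}
The bound of Theorem~\ref{th:main} also holds if $\|S\|_\infty\le1-\gamma$, and for \eqref{eq:pwls} if $\|T^{-1}\|_\infty\le1-\gamma$.
\end{corollary}
\begin{proof}
The estimate preceding \eqref{eq:ave} is valid in every induced norm, so it suffices to consider $S$. Let $w^\top:=e^\top(\I-|S|)^{-1}$. The Neumann series gives $1\le w_i\le n/\gamma$ and $w^\top|S|\le w^\top$. By the Cauchy--Schwarz inequality,
\[
\sum_iw_i(Sv)_i^2\le(1-\gamma)\sum_{i,l}w_i|S_{il}|v_l^2\le(1-\gamma)\sum_lw_lv_l^2 .
\]
With $O(n\log(n/\gamma))$ operations, bisection finds a positive diagonal matrix $\Delta$ such that $w_i\le\Delta_{ii}^2\le(1+\gamma/2)w_i$. Then $\|\Delta S\Delta^{-1}\|^2\le1-\gamma/2$, so $\|\Delta S\Delta^{-1}\|\le1-\gamma/4$. The vector $\Delta x^*$ solves \eqref{eq:ave} with the data $\Delta S\Delta^{-1}$, $\Delta d$ and $\gamma/4$.
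\end{proof}

\section{Application to quadratic programming}\label{sec:qp}
We now use Theorem~\ref{th:main} to solve \eqref{eq:qp}. Its optimality conditions are
\begin{equation}\label{eq:lcp}
y\ge0,\qquad Qy+\tilde b\ge0,\qquad\langle Qy+\tilde b,y\rangle=0.
\end{equation}
The following reformulation is standard. For $\theta=1$ it is the one used in \cite{BBFN}.

\begin{proposition}\label{pr:cayley}
Let $Q$ be positive definite, not necessarily symmetric, and let $\theta>0$. Put
\[
S:=(\theta\I+Q)^{-1}(\theta\I-Q),\qquad d:=-2(\theta\I+Q)^{-1}\tilde b.
\]
If $x-S|x|=d$, then $y=x^+$ solves \eqref{eq:lcp}.
\end{proposition}
\begin{proof}
Multiplying the equation by $(\theta\I+Q)/2$ gives $Qx^++\tilde b=\theta x^-$. The vectors $x^+$ and $x^-$ are nonnegative and orthogonal.
\end{proof}

\begin{theorem}\label{th:qp}
Let $Q$ be symmetric, and let $\alpha>0$ and $\kappa\ge1$ be given such that the eigenvalues of $Q$ lie in $[\alpha,\kappa\alpha]$. For every $\tilde b\in\R^n$, the exact solution of \eqref{eq:qp} can be computed with an expected number
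\[
O\big(n^\omega+\kappa^2n^2\log^9(n\kappa)\big)
\]
of operations.
\end{theorem}
\begin{proof}
Let $r\ge1$ be the least power of two with $r^2\ge\kappa$, and take $\theta:=r\alpha$ in Proposition~\ref{pr:cayley}. The eigenvalues of $Q/\theta$ lie in $[1/r,r]$, so $\|S\|\le(r-1)/(r+1)\le1-1/r$. Apply Theorem~\ref{th:main} with $\gamma=1/r>1/(2\sqrt\kappa)$.
\end{proof}

With $\omega=2.372$, this bound is $O(n^\omega)$ for $\kappa\le n^{0.18}$, and it is subcubic for $\kappa\le n^a$ with any fixed $a<1/2$. For comparison, under the hypothesis $\|Q-\I\|<1/2$ of \cite{BBFN} one may take $\kappa=3$.

\begin{example}
Let $A\in\R^{n\times n}$ have its singular values in a given interval $[\sigma,\chi\sigma]$, with $\sigma>0$. The projection of $z\in\R^n$ onto the simplicial cone $A\R^n_+$ is $Ay$, where $y$ solves \eqref{eq:qp} with $Q=A^\top A$ and $\tilde b=-A^\top z$. By Theorem~\ref{th:qp}, it can be computed exactly with $O(n^\omega+\chi^4n^2\log^9(n\chi))$ expected operations. For bounded $\chi$ this is the order of the bound for forming $A^\top A$.
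\end{example}

With a larger power of $\kappa$, one can drop the symmetry or allow two-sided bounds.

\begin{corollary}
Let $\alpha>0$ and $\kappa\ge1$ be given. Assume that $\|Q\|\le\kappa\alpha$ and that $\langle Qv,v\rangle\ge\alpha\|v\|^2$ for all $v$. Each of the following problems can be solved exactly with $O(n^\omega+\kappa^4n^2\log^9(n\kappa))$ expected operations:
\begin{itemize}
\item[(a)] the complementarity problem \eqref{eq:lcp}, where $Q$ need not be symmetric;
\item[(b)] for symmetric $Q$, the minimization of $\frac12x^\top Qx+x^\top\tilde b$ over a nonempty bounded box $\underline x\le x\le\overline x$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $\theta:=\kappa\alpha$ and $\mu:=1-1/(2\kappa)$, so that $1-1/\kappa\le\mu^2$. For (a), we have
\[
\|(\theta\I-Q)v\|^2=\|(\theta\I+Q)v\|^2-4\theta\langle Qv,v\rangle\le(1-1/\kappa)\|(\theta\I+Q)v\|^2,
\]
because $\|\theta\I+Q\|\le2\theta$. The two factors of $S$ in Proposition~\ref{pr:cayley} commute, so $\|S\|\le\mu$ and Theorem~\ref{th:main} applies.

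For (b), let $H:=\I-Q/\theta$, so that $\|H\|\le\mu^2$. Consider the system $w=Mw^++g$ for $w=(y,z)\in\R^{2n}$, where
\[
M:=\begin{bmatrix}0&-H/\mu\\-\mu\I&0\end{bmatrix},\qquad g:=\begin{bmatrix}H\overline x-\tilde b/\theta-\underline x\\ \mu(\overline x-\underline x)\end{bmatrix}.
\]
Since $\|M\|\le\mu$, it has the form \eqref{eq:ave} with $S=(2\I-M)^{-1}M$ and $\|S\|\le\mu$, and Theorem~\ref{th:main} gives its solution. Put $x:=\overline x-z^+/\mu$. The first block row gives $y=Hx-\tilde b/\theta-\underline x$. The second gives
\[
x=\overline x-(\overline x-\underline x-y^+)^+=\min\big\{\overline x,\ \max\{\underline x,\ x-(Qx+\tilde b)/\theta\}\big\},
\]
which is the optimality condition of the problem.
\end{proof}

\section{Remarks on the computational cost}\label{sec:cost}
The results above count operations in exact arithmetic. The constants are large, no numerical experiments were made, and nothing is claimed about rounding errors. Two remarks help to interpret the count.

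\begin{remark}
The problem contains the linear one. Let \eqref{eq:hyp} hold, let $(\I+T)x=b$, and put $t:=\|b\|_1/\gamma$. Then $\|x\|\le t$, so $x+te\ge0$ solves \eqref{eq:pwls} with the right-hand side $b+t(\I+T)e$. Any improvement of the term $n^\omega$ would therefore carry over to the exact solution of these dense linear systems.
\end{remark}

\begin{remark}
The method does not rely on numbers of exponential length. Suppose that the data are rational, and that the map $u\mapsto V_ju$ is described by a nonsingular linear system with $s_j$ auxiliary unknowns. The transposed system then describes $V_j^\top$. We have $V_{j+1}u=G_{j+1}r$, where $r$ and $w$ are determined by
\[
r=V_j(u-\I_Bw),\qquad \I_B^\top V_j^\top r=0.
\]
So we may take $s_0=0$ and $s_{j+1}\le2s_j+O(n)$, which gives $s_J=O(n^2)$. Up to sign, the coefficients of these systems are $0$, $1$, or entries of $\widehat C$ and of the matrices $G_j$. By Cramer's rule, the entries of all the $V_j$ and $R_j$ have polynomial length. A descent applies $N$ affine maps formed from these entries to a vector given by \eqref{eq:back}, and only an index set is retained from it. Its iterates therefore have length polynomial in $1/\gamma$ and in the length of the input. This does not make \eqref{eq:bound} a bound on the number of bit operations.
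\end{remark}

\section{Conclusions}\label{sec:concl}
The experiments of \cite{BBFN} suggested that a well-conditioned system \eqref{eq:pwls} costs about as much as a few linear systems. For the semi-smooth Newton iteration this fails in the worst case. Theorem~\ref{th:main} shows that it is true of the problem itself, in the following sense. If $\|T^{-1}\|$ is bounded by a given constant less than one, a randomized method finds the exact solution with $O(n^\omega)$ expected arithmetic operations, for every right-hand side. The same holds for positively constrained quadratic programs and for projections onto simplicial cones, when the condition number is bounded.

Three questions remain open. The first is whether the polynomial dependence on $1/\gamma$ can be made polylogarithmic. In our method it enters only through the sparse descent. The second is whether the bound can be attained without randomness. The third is whether a comparable bound holds for the number of bit operations.

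\end{document}
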